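\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\one}{\mathbf{1}}

\title{The Exact Cost of Instance and Label Dependent Label Noise\\
for General Losses and Hypothesis Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

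\begin{document}
\maketitle

\begin{abstract}
When binary labels are flipped at rates that depend on both the instance and the label, part of the excess risk remains at every sample size. Im and Grigas bounded this part by $3C\rho$, where $\rho$ is the noise level and $C$ depends on the loss and the hypothesis class, and they proved a lower bound of $\rho/16$ for the 0-1 loss. We determine it exactly, for every nonnegative loss and every class that satisfy their assumptions. It is a Jensen gap of the conditional Bayes risk over an interval of length $\rho/(1-\rho)$, and it is attained at the rate of uniform convergence, with no realizability assumption. The gap is linear in $\rho$ for the 0-1 and hinge losses but quadratic for the squared loss, and empirical risk minimization can miss it by an unbounded factor. We also solve the problem for an unknown noise level: one estimator can attain a prescribed error $\psi(\rho)$ at every level if and only if $\psi$ satisfies an explicit family of two-point inequalities.
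\end{abstract}

\section{Introduction}\label{sec:intro}

Training labels are often wrong, while a classifier is judged on correct ones. How much this costs depends on what is known about the errors. We consider binary classification in which the label $y$ of an instance $x$ is flipped with an unknown probability $\rho_y(x)$.

In the \textit{random classification noise} model this probability is a constant \citep{angluin}, and in the \textit{class-conditional noise} model it depends only on $y$. Consistent learning is then possible if the rates are known or identifiable \citep{natarajan,reeve}. If the probability depends only on $x$ and is below $1/2$, the Bayes classifier is unchanged \citep{menon}.

In the \textit{instance and label dependent noise} (ILN) model we know only that $\rho_{+1}(x)+\rho_{-1}(x)\le\rho$, and consistency is impossible. \citet{im} studied this model for any loss and class such that flipping a label changes the loss by at most $C$ and empirical risks converge uniformly at a rate $G_\delta(n)$. They bounded the excess risk of empirical risk minimization (ERM) on the noisy sample by $3C\rho+4G_\delta(n)$, and called the first term the \textit{irreducible error}. For the 0-1 loss they gave a minimax lower bound of $\rho/16$, and concluded that ERM has the optimal dependence on $\rho$.

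Two later papers are closest to this question. \citet{zhu} refined the analysis of the 0-1 loss through a measure of relative signal strength. Their bound for ERM assumes that the class contains the noisy Bayes classifier, and for two labels their upper and lower irreducible errors differ by a factor of two. Under malicious noise of rate $\rho$, which also corrupts instances, \citet{blanc} proved that randomized classifiers attain the lower bound $\rho/(2(1-\rho))$ of \citet{cb99} for all VC classes. That theorem concerns the 0-1 loss and clean labels generated by a member of the class. Neither paper treats general losses.

In this paper, we find the minimax irreducible error in the generality of \citet{im}. It is an explicit quantity $\Gamma(\rho)$, defined in \eqref{eq:Gamma}. For every loss, class and sample size, no estimator has worst-case expected excess risk below $\Gamma(\rho)$, and one estimator has excess risk at most
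\[
\Gamma(\rho)+14\,G_\delta(n)+30\,C\sqrt{\log(2/\delta)/n}
\]
with probability $1-\delta$. We always have $\Gamma(\rho)\le C\rho$. For $\rho\le1/2$ and the usual classes, $\Gamma(\rho)$ equals
\[
\frac{\rho}{2(1-\rho)}\quad\text{(0-1 loss)},\qquad
\frac{\rho}{1-\rho}\quad\text{(hinge loss)},\qquad
\frac{\rho^2}{(1-\rho)^2}\quad\text{(squared loss)}.
\]
Thus even the order $\rho$ is not optimal in general, and neither is ERM. These statements are special cases of our main result, which describes all functions $\rho\mapsto\psi(\rho)$ that a single estimator can guarantee without knowing $\rho$. Our estimator is improper, and we make no claim that it is computationally efficient.

The proof uses several known ideas. The lower bound is a two-point argument, and Jensen gaps of the Bayes risk go back to \citet{degroot}. Randomizing over an identified interval to minimize regret is familiar from treatment choice \citep{manski}. Replacing a regression function by a forecast that passes suitable tests is the method of outcome indistinguishability \citep{dwork,gopalan,okoroafor}, which \citet{blanc} connected to optimal robust learning. Our forecaster combines Hart's minimax argument for calibration \citep[see][]{foster} with the Rademacher potentials of \citet{cbshamir} and \citet{rakhlin}. \citet{zou} has also used the forecaster of Cesa-Bianchi and Shamir to obtain leave-one-out bounds. We pass from leave-one-out bounds to high probability as \citet{adenali} and \citet{dughmi} do. The new step is a reduction: whenever the two-point inequalities hold, the unobservable clean excess risk is bounded, with no loss in the irreducible term, by tests on the noisy labels that are Lipschitz in the competing hypothesis.

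\paragraph{Organization} Section~\ref{sec:setting} defines the model and the two-point inequalities. Section~\ref{sec:upper} gives the upper bound and evaluates it for common losses. Section~\ref{sec:lower} gives the matching lower bound and compares it with ERM. The remaining proofs are in Appendix~\ref{app}.

\section{Problem setting}\label{sec:setting}

Let $\cX\subseteq\R^d$, and let $D$ be the law of $(X,Y,\tilde Y)\in\cX\times\{-1,+1\}^2$, where $Y$ is the clean label and $\tilde Y$ is the noisy one. Put $\eta(x)=\PP(Y=1\mid X=x)$, $\tilde\eta(x)=\PP(\tilde Y=1\mid X=x)$ and $\rho_\pm(x)=\PP(\tilde Y\ne Y\mid X=x,Y=\pm1)$. Then
\[
\tilde\eta(x)=(1-\rho_+(x))\eta(x)+\rho_-(x)(1-\eta(x)).
\]

We fix a measurable loss $\ell:\R\times\{-1,+1\}\to[0,\infty)$ and a nonempty class $\cF$ of measurable functions $\cX\to\R$. As usual, suprema over $\cF$ are assumed measurable. A \textit{predictor} $g$ assigns to each $x$ a distribution on $\R$. Its clean risk is $\cR(g)=\E\,\ell(A,Y)$, where $A$ is drawn from $g(X)$, and its excess risk is
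\[
\cE(g)=\cR(g)-\inf_{f\in\cF}\cR(f).
\]
An \textit{estimator} $\hat g_n$ maps $n$ independent copies of $(X,\tilde Y)$ to a predictor, possibly at random. For $\rho\in[0,1)$, let $\cD(\rho)$ be the set of laws $D$ with $\inf_{f\in\cF}\cR(f)<\infty$ and $\rho_+(x)+\rho_-(x)\le\rho$ for all $x$.

The first lemma identifies the clean probabilities that can produce a noisy probability $p$. Define
\[
I_r(p)=\Big[\max\Big\{0,\frac{p-r}{1-r}\Big\},\ \min\Big\{1,\frac{p}{1-r}\Big\}\Big],
\qquad w_r=\min\Big\{1,\frac{r}{1-r}\Big\}.
\]
\begin{lemma}\label{lem:interval}
Let $r\in[0,1)$ and $\eta,p\in[0,1]$. There are $\rho_\pm\ge0$ with $\rho_++\rho_-\le r$ and $p=(1-\rho_+)\eta+\rho_-(1-\eta)$ if and only if $\eta\in I_r(p)$. Two numbers $\eta_0,\eta_1\in[0,1]$ lie in a common $I_r(p)$ if and only if $|\eta_0-\eta_1|\le w_r$.
\end{lemma}

The conditional risk, the conditional Bayes risk, and its restriction to $\cF$ at $x$ are
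\[
L(a,\eta)=\eta\,\ell(a,1)+(1-\eta)\,\ell(a,-1),\qquad
H(\eta)=\inf_{a\in\R}L(a,\eta),\qquad
H_x(\eta)=\inf_{f\in\cF}L(f(x),\eta).
\]
The last two functions are concave, and $0\le H\le H_x$. For $\lambda\in(0,1)$, let
\[
J_x(\lambda,\eta_0,\eta_1)=H\big(\lambda\eta_0+(1-\lambda)\eta_1\big)-\lambda H_x(\eta_0)-(1-\lambda)H_x(\eta_1).
\]
Let $T\subseteq[0,1)$ be a nonempty set of noise levels. We call $\psi:T\to\R$ \textit{feasible} if
\begin{equation}\label{eq:two}
J_x(\lambda,\eta_0,\eta_1)\le\lambda\psi(r_0)+(1-\lambda)\psi(r_1)
\end{equation}
for all $x\in\cX$, $\lambda\in(0,1)$, $r_0,r_1\in T$, $p\in[0,1]$, $\eta_0\in I_{r_0}(p)$ and $\eta_1\in I_{r_1}(p)$. By Lemma~\ref{lem:interval}, the smallest feasible value for $T=\{\rho\}$ is
\begin{equation}\label{eq:Gamma}
\Gamma(\rho)=\sup\big\{J_x(\lambda,\eta_0,\eta_1):\ x\in\cX,\ \lambda\in(0,1),\ \eta_0,\eta_1\in[0,1],\ |\eta_0-\eta_1|\le w_\rho\big\}.
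\end{equation}
We write $\Gamma_\ell(\rho)$ for the same supremum with $H$ in place of $H_x$. This is the largest Jensen gap of $H$ on an interval of length $w_\rho$, and it does not depend on $\cF$. We have $\Gamma\le\Gamma_\ell$, with equality if $H_x=H$ for some $x$.

\section{Risk gap between the optimal estimator and the best hypothesis}\label{sec:upper}

We use the two assumptions of \citet{im}. Put $\Delta_f(x)=\ell(f(x),1)-\ell(f(x),-1)$.

\begin{assumption}\label{as:C}
There is $C>0$ such that $|\Delta_f(x)|\le C$ for all $f\in\cF$ and $x\in\cX$.
\end{assumption}
\begin{assumption}\label{as:G}
For each $\delta\in(0,1]$ there is a sequence $G_\delta(n)\to0$ such that, under every law of $(X,Y)$, the empirical risk $\cR_n$ of $n$ independent observations satisfies $\sup_{f\in\cF}|\cR(f)-\cR_n(f)|\le G_\delta(n)$ with probability at least $1-\delta$.
\end{assumption}

Both are in force from now on. Since $L(f(x),\cdot)$ has slope $\Delta_f(x)$, each $H_x$ is $C$-Lipschitz. Nothing is assumed about $\eta$ or $\tilde\eta$, so neither can be estimated uniformly well, and a plug-in rule is not available.

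\subsection{Upper bound analysis}

We first decide what to predict at $x$ if $\tilde\eta(x)=p$ were known. For $s\in[-C,C]$, let
\[
U_s(\eta)=\sup_{t\in[0,1]}\{H(t)+s(\eta-t)\}.
\]
This is the lowest line of slope $s$ that lies above $H$. The next lemma says that one such line meets the target at all noise levels, and that a randomized prediction nearly realizes it.

\begin{lemma}\label{lem:action}
Let $\psi:T\to\R$ be feasible.
\begin{enumerate}
\item[(a)] There is $s:\cX\times[0,1]\to[-C,C]$, measurable in $x$, such that $U_{s(x,p)}(\eta)\le H_x(\eta)+\psi(r)$ for all $x$, $p$, $r\in T$ and $\eta\in I_r(p)$.
\item[(b)] For every $\varepsilon>0$ there is a step function $s\mapsto\nu_s$ from $[-C,C]$ to finitely supported distributions on $\R$ such that $\int L(a,\eta)\,\nu_s(da)\le U_s(\eta)+\varepsilon$ for all $s$ and all $\eta\in[0,1]$.
\end{enumerate}
\end{lemma}

Next we bound the cost of acting on a forecast $p$ when the noisy probability is $q$. Suppose that $T\subseteq[0,\bar\rho]$ with $\bar\rho<1$. Put $\Lambda=1/(1-\bar\rho)$ and $B=2C\Lambda$, and for $r\in[0,\bar\rho]$ define the tests
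\begin{equation}\label{eq:test}
\phi_{r,f}(x,p)=\frac{\max\{v,0\}\,\one\{p\le1-r\}+\min\{v,0\}\,\one\{p\ge r\}}{1-r},
\qquad v=s(x,p)-\Delta_f(x).
\end{equation}
They may be discontinuous in $p$, but they satisfy
\begin{equation}\label{eq:lip}
|\phi_{r,f}(x,p)|\le B,\qquad
|\phi_{r,f}(x,p)-\phi_{r,f'}(x,p)|\le\Lambda\,|\Delta_f(x)-\Delta_{f'}(x)|.
\end{equation}

\begin{lemma}\label{lem:linear}
For all $\rho\in T$, $r\in[\rho,\bar\rho]$, $p,q\in[0,1]$, $\eta\in I_\rho(q)$, $x\in\cX$ and $f\in\cF$,
\[
U_{s(x,p)}(\eta)-L(f(x),\eta)\le\psi(\rho)+(q-p)\,\phi_{r,f}(x,p)+B(r-\rho).
\]
\end{lemma}

The right side does not involve the clean probability, and it is affine in $q$. The forecast therefore need not be close to $\tilde\eta$. It is enough that its errors have small correlation with the tests. This can be arranged at the rate of the Rademacher complexity
\[
\Rad_n=\sup_{x_1,\dots,x_n\in\cX}\E\sup_{f\in\cF}\frac1n\sum_{i=1}^n\sigma_i\Delta_f(x_i),
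\]
where the $\sigma_i$ are independent uniform signs.

\begin{lemma}\label{lem:forecast}
Fix $r_1,\dots,r_K\in[0,\bar\rho]$. From $n$ noisy observations one can construct distributions $\hat\pi(\cdot\mid x)$ on $\{0,1/n,\dots,1\}$ with the following property. For every law $D$, every fixed $k\le K$ and $f\in\cF$, and every $\delta\in(0,1]$, the inequality
\[
\E_X\sum_p\hat\pi(p\mid X)\,(\tilde\eta(X)-p)\,\phi_{r_k,f}(X,p)
\le2\Lambda\Rad_n+5B\sqrt{\frac{\log(2K/\delta)}{n}}+\frac{B}{2n}
\]
holds with probability at least $1-\delta$, and also in expectation.
\end{lemma}

\begin{lemma}\label{lem:rad}
For $\delta\in(0,1/4]$, we have $\Rad_n\le3.2\,G_\delta(n)+1.6\,C/\sqrt n$.
\end{lemma}

These lemmas give our main theorem.

\begin{theorem}\label{thm:upper}
Let $T\subseteq[0,\bar\rho]$ with $\bar\rho<1$, let $\psi:T\to\R$ be feasible, and put $K=\min\{|T|,n+1\}$. There is an estimator $\hat g_n$ such that, for every $\rho\in T$, $D\in\cD(\rho)$ and $\delta\in(0,1/4]$,
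\[
\cE(\hat g_n)\le\psi(\rho)+\frac{1}{1-\bar\rho}\left(7G_\delta(n)+15C\sqrt{\frac{\log(2K/\delta)}{n}}\right)
\]
with probability at least $1-\delta$, and also in expectation.
\end{theorem}

At an instance $x$, the estimator draws $p$ from $\hat\pi(\cdot\mid x)$ and then draws its prediction from $\nu_{s(x,p)}$. It uses neither $\rho$ nor $\delta$. If $\ell$ is convex in its first argument, the mean prediction does at least as well, so the estimator can return an ordinary function. A clean-sample ERM $f_n$ belongs to $\cF$, so the same bound holds for the risk gap $\cR(\hat g_n)-\cR(f_n)$ considered in Theorem~1 of \citet{im}.

\begin{corollary}[Known noise level]\label{cor:known}
For every $\rho\in[0,1)$ there is an estimator such that, for all $D\in\cD(\rho)$ and $\delta\in(0,1/4]$,
\[
\cE(\hat g_n)\le\Gamma(\rho)+14G_\delta(n)+30C\sqrt{\log(2/\delta)/n}
\]
with probability at least $1-\delta$, and also in expectation.
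\end{corollary}
\begin{proof}
For $\rho\le1/2$, take $T=\{\rho\}$ and $\bar\rho=1/2$ in Theorem~\ref{thm:upper}. For $\rho>1/2$, we have $\Gamma(\rho)=\Gamma(1/2)$. Apply Lemma~\ref{lem:action} with $T=\{1/2\}$, $\psi=\Gamma$ and $\varepsilon=C/n$. Since $I_{1/2}(1/2)=[0,1]$, the predictor $x\mapsto\nu_{s(x,1/2)}$ has excess risk at most $\Gamma(\rho)+C/n$.
\end{proof}

\begin{corollary}[Unknown noise level]\label{cor:unknown}
The function $6\Gamma_\ell$ is feasible on $[0,1/2]$. Hence a single estimator satisfies, for all $\rho\le1/2$, $D\in\cD(\rho)$ and $\delta\in(0,1/4]$, with probability at least $1-\delta$,
\[
\cE(\hat g_n)\le6\Gamma_\ell(\rho)+14G_\delta(n)+30C\sqrt{\log(2(n+1)/\delta)/n}.
\]
\end{corollary}
\begin{proof}
If $p\in\{0,1\}$, then $I_r(p)=\{p\}$ and the left side of \eqref{eq:two} is at most $0$. Otherwise, let $l$ be a supporting line of $H$ at $p$ and put $\omega=l-H$. Then $\omega\ge0$, $\omega(p)=0$ and $J_x(\lambda,\eta_0,\eta_1)\le\lambda\omega(\eta_0)+(1-\lambda)\omega(\eta_1)$. It remains to show that $\omega(p+u)\le6\Gamma_\ell(r)$ whenever $p+u\in I_r(p)$ and $r\le1/2$. For such $u$ we have $-w_r(1-p)\le u\le w_rp$, so $|u|\le w_r$ and $p-u/2\in[0,1]$. By the definition of $\Gamma_\ell$,
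\[
\omega(t-u/2)+\omega(t+u/2)-2\omega(t)\le2\Gamma_\ell(r)\qquad\text{for }t\in\{p,\,p+u/2\}.
\]
The first choice gives $\omega(p+u/2)\le2\Gamma_\ell(r)$. The second then gives $\omega(p+u)\le6\Gamma_\ell(r)$.
\end{proof}

\subsection{Applications}

Let $F$ be concave and Lipschitz on $[0,1]$, and let $\mu=-F''$, a finite measure on $(0,1)$. Integration by parts gives, for $\eta_0<\eta_1$,
\begin{equation}\label{eq:tent}
\begin{split}
&F(\lambda\eta_0+(1-\lambda)\eta_1)-\lambda F(\eta_0)-(1-\lambda)F(\eta_1)\\
&\qquad=\int_{(\eta_0,\eta_1)}\min\{\lambda(t-\eta_0),\,(1-\lambda)(\eta_1-t)\}\,\mu(dt).
\end{split}
\end{equation}
The integrand has height at most $(\eta_1-\eta_0)/4$ and area at most $(\eta_1-\eta_0)^2/8$, with equality for $\lambda=1/2$. This tells us when the irreducible error has order $\rho$.

\begin{proposition}\label{prop:order}
We always have $\Gamma(\rho)\le Cw_\rho/2\le C\rho$. If $H$ has a $b$-Lipschitz derivative, then $\Gamma(\rho)\le bw_\rho^2/8$. If $H_x=H$ for some $x$, then $\Gamma(\rho)/\rho\to\kappa/4$ as $\rho\to0$, where $\kappa\ge0$ is the size of the largest jump of $H'$ in $(0,1)$.
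\end{proposition}
\begin{proof}
For the first claim, use $H\le H_x$ and apply \eqref{eq:tent} to $H_x$, for which $\mu$ has mass at most $2C$. For the other two, apply it to $H$. In the last claim, the supremum of $\mu$ over intervals of length $w_\rho$ tends to the largest atom $\kappa$. This gives the upper limit, and an interval centered at that atom gives the lower limit.
\end{proof}

\begin{example}\label{ex:01}
Let $\ell$ be the 0-1 loss. Suppose that the signs of $\cF$ form a VC class and that two members of $\cF$ have opposite signs at some $x$. Then $H_x(\eta)=H(\eta)=\min\{\eta,1-\eta\}$.
\end{example}

\begin{proposition}\label{prop:01}
In Example~\ref{ex:01}, $\Gamma(\rho)=w_\rho/2$. A function $\psi$ on $T\subseteq[0,1/3]$ is feasible if and only if $\psi\ge0$ and
\[
\sqrt{(1-r_0)\psi(r_0)}+\sqrt{(1-r_1)\psi(r_1)}\ge\sqrt{r_0+r_1}\qquad\text{for all }r_0,r_1\in T.
\]
\end{proposition}

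Together with Theorem~\ref{thm:lower} below, this closes the gap between $\rho/16$ and $3\rho$. Taking $r_0=0$ shows that an estimator that is uniformly consistent on clean data has irreducible error at least $\rho/(1-\rho)$ at each level $\rho\le1/3$. This is twice the value for a known level.

\begin{example}\label{ex:linear}
Let $\cF=\{x\mapsto\theta^\top x:\|\theta\|_2\le W_*\}$ on the ball of radius $X_*$, and put $M=X_*W_*$. Alternatively, let $\cF$ be the ball of radius $M/R$ in the reproducing kernel Hilbert space of a kernel $k$ with $\max_xk(x,x)=R^2$. In both cases $\{f(x):f\in\cF\}\subseteq[-M,M]$, with equality at some $x$. For a margin loss that is $L_\ell$-Lipschitz on $[-M,M]$, the assumptions hold with $C=2L_\ell M$ and $G_\delta(n)=O(L_\ell M\sqrt{\log(2/\delta)/n})$. The irreducible term of \citet[Section~3.2]{im} is $6L_\ell M\rho$.
\end{example}

\begin{proposition}\label{prop:surrogate}
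Consider Example~\ref{ex:linear}. If $M\ge1$, then $\Gamma(\rho)=w_\rho$ for the hinge loss $\max\{0,1-ya\}$, and $\Gamma(\rho)=w_\rho^2$ for the squared loss $(1-ya)^2$. For the logistic loss $\log(1+e^{-ya})$ and every $M>0$,
\[
\Gamma(\rho)\le\min\Big\{w_\rho\log2,\ \tfrac12\cosh^2(M/2)\,w_\rho^2\Big\},
\qquad\lim_{\rho\to0}\frac{\Gamma(\rho)}{\rho^2}=\tfrac12\cosh^2(M/2).
\]
\end{proposition}

In all three cases the irreducible error is at most $w_\rho$, however large the norm bound is.

\section{Lower bound analysis}\label{sec:lower}

We now show that feasibility is necessary. \citet{im} proved their lower bound under two conditions that favor the learner. The \textit{margin condition} asks that $\PP(0<|\eta(X)-1/2|<\xi)\le C_\alpha\xi^\alpha$ for all $\xi\in(0,1)$. The \textit{anchor point condition} asks that each label be certain at some instance of positive probability. Their construction needs $C_\alpha$ of order $\rho^{-\alpha}$.

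We can impose more. Let $\cD_0(\rho)$ consist of the laws in $\cD(\rho)$ for which $X$ has finite support, $Y$ is a function of $X$, and both labels occur. These laws have anchor points, and they satisfy the margin condition for every $\alpha$ with $C_\alpha=2^\alpha$. The following assumption is needed only for this refinement.

\begin{assumption}\label{as:iso}
For all $x\in\cX$, $f_0,f_1\in\cF$ and $\varepsilon>0$, infinitely many $x'\in\cX$ satisfy $\ell(f_i(x'),y)\le\ell(f_i(x),y)+\varepsilon$ for $i=0,1$ and $y=\pm1$.
\end{assumption}

It holds, for instance, if $\cX$ has no isolated points and the loss and the hypotheses are continuous.

\begin{theorem}\label{thm:lower}
For every $n$ and every estimator $\hat g_n$, the function $\psi_n(\rho)=\sup_{D\in\cD(\rho)}\E\,\cE(\hat g_n)$ satisfies all the inequalities \eqref{eq:two} on $T=[0,1)$. In particular,
\[
\inf_{\hat g_n}\ \sup_{D\in\cD(\rho)}\E\,\cE(\hat g_n)\ge\Gamma(\rho).
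\]
Under Assumption~\ref{as:iso}, both statements hold with $\cD_0(\rho)$ in place of $\cD(\rho)$.
\end{theorem}

The bounds hold all the more for the excess risk over the Bayes predictor. Combining the two theorems gives the characterization.

\begin{corollary}\label{cor:char}
For every $\rho\in[0,1)$,
\[
\lim_{n\to\infty}\ \inf_{\hat g_n}\ \sup_{D\in\cD(\rho)}\E\,\cE(\hat g_n)=\Gamma(\rho).
\]
For $T\subseteq[0,1)$ and $\psi:T\to\R$, some sequence of estimators has $\limsup_n\psi_n(\rho)\le\psi(\rho)$ for every $\rho\in T$ if and only if $\psi$ is feasible.
\end{corollary}
\begin{proof}
The limit follows from Corollary~\ref{cor:known} and Theorem~\ref{thm:lower}. For necessity, let $n\to\infty$ in the inequalities for $\psi_n$. For sufficiency, apply Theorem~\ref{thm:upper} with $\delta=1/4$ to $T\cap[0,\bar\rho_n]$, where $\bar\rho_n\to1$ slowly enough that the estimation term tends to zero.
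\end{proof}

The next result shows that ERM is not optimal in general, even up to a universal constant. Part (b) is in the spirit of the examples of \citet{long}.

\begin{proposition}\label{prop:erm}
Let $\cX=[-1,1]$ and $0<\rho\le1/2$.
\begin{enumerate}
\item[(a)] For the squared loss and $\cF=\{x\mapsto x,\ x\mapsto-x\}$, we have $\Gamma(\rho)=w_\rho^2$. Every estimator with values in $\cF$ has $\psi_n(\rho)\ge2w_\rho$ for all $n$.
\item[(b)] For the hinge loss and $\cF=\{x\mapsto\theta x:|\theta|\le2/\rho\}$, we have $\Gamma(\rho)=w_\rho$. For some $D\in\cD(\rho)$, the noisy-sample ERM $\tilde f_n$ has $\liminf_n\cE(\tilde f_n)\ge3/8$ almost surely.
\end{enumerate}
\end{proposition}

Finally, the order of the estimation term in Corollary~\ref{cor:known} cannot be improved in general, even when that term is much smaller than $\Gamma(\rho)$.

\begin{proposition}\label{prop:second}
Let $\ell$ be the 0-1 loss, $\cX=\{-1,+1\}^d$, and $\cF$ the $d$ coordinate functions, so that Assumption~\ref{as:G} holds with $G_\delta(n)=\sqrt{\log(2d/\delta)/(2n)}$. If $\rho\le1/4$, $n\ge4$ and $n^2\le d\le e^{n/2}$, then every estimator has
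\[
\psi_n(\rho)\ge\Gamma(\rho)+\frac1{14}\sqrt{\frac{\log d}{n}}.
\]
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $x,\lambda,r_0,r_1,p,\eta_0,\eta_1$ as in \eqref{eq:two}. Put $\lambda_0=\lambda$, $\lambda_1=1-\lambda$ and $\bar\eta=\lambda_0\eta_0+\lambda_1\eta_1$. For $i=0,1$, Lemma~\ref{lem:interval} gives constant flip rates of sum at most $r_i$ that turn $\eta_i$ into $p$. Let $D_i\in\cD(r_i)$ have these rates, $X=x$ and $\eta(x)=\eta_i$. The noisy sample has the same law under $D_0$ and $D_1$. Hence so does the prediction at $x$; call its law $\nu$. Then
\begin{equation}\label{eq:lecam}
\sum_i\lambda_i\psi_n(r_i)\ge\int L(a,\bar\eta)\,\nu(da)-\sum_i\lambda_iH_x(\eta_i)\ge J_x(\lambda,\eta_0,\eta_1).
\end{equation}
Taking $r_0=r_1=\rho$ gives $\psi_n(\rho)\ge\Gamma(\rho)$.

Now suppose that Assumption~\ref{as:iso} holds. Choose $f_i\in\cF$ with $L(f_i(x),\eta_i)\le H_x(\eta_i)+\varepsilon$, and let $X$ be uniform on $N$ distinct points $x_1,\dots,x_N$ given by the assumption. For $i=0,1$, define a prior on $\cD_0(r_i)$ as follows. Label $x_1$ by $+1$ and $x_2$ by $-1$. Label each other point independently, by $+1$ with probability $\eta_i$. Use the flip rates of $D_i$.

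Let $\Omega$ be the event that the $n$ training instances and the test instance are distinct and avoid $x_1,x_2$. Condition on instances in $\Omega$. Under prior $i$, the noisy labels are independent and equal $+1$ with probability $p$, and the clean test label is independent of them and equals $+1$ with probability $\eta_i$. Since $\ell\ge0$,
\[
\sum_i\lambda_i\,\E_i\cR(\hat g_n)\ge\PP(\Omega)H(\bar\eta),
\]
where $\E_i$ includes the average over prior $i$. On the other hand,
\[
\E_i\inf_{f\in\cF}\cR(f)\le\E_i\cR(f_i)\le H_x(\eta_i)+2\varepsilon+2C/N.
\]
A supremum over $\cD_0(r_i)$ is at least the average over prior $i$. Letting $N\to\infty$, so that $\PP(\Omega)\to1$, and then $\varepsilon\to0$ proves \eqref{eq:two}. \qed

\section{Conclusion}

Under the assumptions of \citet{im}, pairs of indistinguishable distributions at a single instance account for all of the irreducible error in the ILN model, whether or not the noise level is known. That error is $\Gamma(\rho)$. Its order in $\rho$ is governed by the smoothness of the conditional Bayes risk, and attaining it can require predictions outside the hypothesis class. Our estimator averages over orderings of the sample and solves nonconvex problems over $\cF$. It remains open for which classes the same guarantee can be obtained in polynomial time.

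\begin{thebibliography}{99}\small
\bibitem[Aden-Ali et~al.(2023)]{adenali} I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy. Optimal PAC bounds without uniform convergence. In \emph{FOCS}, 2023.
\bibitem[Angluin and Laird(1988)]{angluin} D.~Angluin and P.~Laird. Learning from noisy examples. \emph{Machine Learning}, 2, 1988.
\bibitem[Blanc(2026)]{blanc} G.~Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.
\bibitem[Cesa-Bianchi et~al.(1999)]{cb99} N.~Cesa-Bianchi, E.~Dichterman, P.~Fischer, E.~Shamir, and H.~U. Simon. Sample-efficient strategies for learning in the presence of noise. \emph{Journal of the ACM}, 46, 1999.
\bibitem[Cesa-Bianchi and Shamir(2013)]{cbshamir} N.~Cesa-Bianchi and O.~Shamir. Efficient transductive online learning via randomized rounding. In \emph{Empirical Inference}. Springer, 2013. arXiv:1106.2429.
\bibitem[DeGroot(1962)]{degroot} M.~H. DeGroot. Uncertainty, information, and sequential experiments. \emph{Annals of Mathematical Statistics}, 33, 1962.
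\bibitem[Dughmi et~al.(2024)]{dughmi} S.~Dughmi, Y.~H. Kalayci, and G.~York. Is transductive learning equivalent to PAC learning? arXiv:2405.05190, 2024.
\bibitem[Dwork et~al.(2021)]{dwork} C.~Dwork, M.~P. Kim, O.~Reingold, G.~N. Rothblum, and G.~Yona. Outcome indistinguishability. In \emph{STOC}, 2021.
\bibitem[Foster and Vohra(1998)]{foster} D.~P. Foster and R.~V. Vohra. Asymptotic calibration. \emph{Biometrika}, 85, 1998.
\bibitem[Gopalan et~al.(2023)]{gopalan} P.~Gopalan, L.~Hu, M.~P. Kim, O.~Reingold, and U.~Wieder. Loss minimization through the lens of outcome indistinguishability. In \emph{ITCS}, 2023.
\bibitem[Im and Grigas(2023)]{im} H.~Im and P.~Grigas. Binary classification with instance and label dependent label noise. arXiv:2306.03402, 2023.
\bibitem[Long and Servedio(2010)]{long} P.~M. Long and R.~A. Servedio. Random classification noise defeats all convex potential boosters. \emph{Machine Learning}, 78, 2010.
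\bibitem[Manski(2007)]{manski} C.~F. Manski. Minimax-regret treatment choice with missing outcome data. \emph{Journal of Econometrics}, 139, 2007.
\bibitem[Menon et~al.(2018)]{menon} A.~K. Menon, B.~van Rooyen, and N.~Natarajan. Learning from binary labels with instance-dependent noise. \emph{Machine Learning}, 107, 2018.
\bibitem[Natarajan et~al.(2013)]{natarajan} N.~Natarajan, I.~S. Dhillon, P.~Ravikumar, and A.~Tewari. Learning with noisy labels. In \emph{NeurIPS}, 2013.
\bibitem[Okoroafor et~al.(2025)]{okoroafor} P.~Okoroafor, R.~Kleinberg, and M.~P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.
\bibitem[Rakhlin et~al.(2012)]{rakhlin} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: From value to algorithms. In \emph{NeurIPS}, 2012.
\bibitem[Reeve and Kab\'an(2019)]{reeve} H.~W.~J. Reeve and A.~Kab\'an. Classification with unknown class-conditional label noise on non-compact feature spaces. In \emph{COLT}, 2019.
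\bibitem[Zhu et~al.(2024)]{zhu} Y.~Zhu, J.~Zhang, A.~Gangrade, and C.~Scott. Label noise: Ignorance is bliss. In \emph{NeurIPS}, 2024.
\bibitem[Zou(2026)]{zou} L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.
\end{thebibliography}

\newpage
\appendix
\section{Proofs}\label{app}

\subsection{Proof for Lemma~\ref{lem:interval}}
The condition $\eta\in I_r(p)$ is equivalent to $(1-r)\eta\le p\le(1-r)\eta+r$. Flip rates bounded by $r$ give $p\ge(1-r)\eta$ and $1-p\ge(1-r)(1-\eta)$, which are these two inequalities. Conversely, take $\rho_-=p-(1-r)\eta\in[0,r]$ and $\rho_+=r-\rho_-$. Finally, the intervals $[(1-r)\eta_i,(1-r)\eta_i+r]$, $i=0,1$, meet exactly when $(1-r)|\eta_0-\eta_1|\le r$. \qed

\subsection{Proof for Lemma~\ref{lem:action}}
(a) Since $t\in I_r(t)$, feasibility gives $H(t)\le H_x(t)+\psi(r)$ for all $t\in[0,1]$ and $r\in T$. As $H_x$ is $C$-Lipschitz,
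\begin{equation}\label{eq:N}
N(r,\eta,t):=H(t)-H_x(\eta)-\psi(r)\le C|t-\eta|.
\end{equation}
Fix $x$ and $p$. We need $s\in[-C,C]$ with $s(t-\eta)\ge N(r,\eta,t)$ for all $r\in T$, $\eta\in I_r(p)$ and $t\in[0,1]$. The constraints with $t=\eta$ hold by \eqref{eq:N}. For the others, put $Q=N(r,\eta,t)/(t-\eta)$. A constraint with $t>\eta$ is a lower bound $s\ge Q$ with $Q\le C$. A constraint with $t<\eta$ is an upper bound $s\le Q$ with $Q\ge-C$.

Take a lower bound $Q_0$ from $(r_0,\eta_0,t_0)$ and an upper bound $Q_1$ from $(r_1,\eta_1,t_1)$. Put $a=t_0-\eta_0>0$, $b=\eta_1-t_1>0$ and $\lambda=b/(a+b)$. Then $\lambda t_0+(1-\lambda)t_1=\lambda\eta_0+(1-\lambda)\eta_1$. By the concavity of $H$ and \eqref{eq:two},
\begin{align*}
\frac{ab}{a+b}(Q_0-Q_1)&=\lambda N(r_0,\eta_0,t_0)+(1-\lambda)N(r_1,\eta_1,t_1)\\
&\le J_x(\lambda,\eta_0,\eta_1)-\lambda\psi(r_0)-(1-\lambda)\psi(r_1)\le0.
\end{align*}
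So all constraints hold if $s(x,p)$ is the supremum of $-C$ and all the lower bounds. This is a lower semicontinuous function of $H_x$ in the uniform norm, and hence is measurable in $x$.

(b) Fix $s$, and let $V$ be the convex hull of $\{(\ell(a,-1),\ell(a,1)):a\in\R\}$. Suppose that $V$ misses the quadrant $\{v:v_0<U_s(0)+\varepsilon/2,\ v_1<U_s(1)+\varepsilon/2\}$. A separating line has a nonnegative normal, which we scale to $(1-\eta,\eta)$. This gives $H(\eta)\ge U_s(\eta)+\varepsilon/2$, contrary to $U_s\ge H$. Hence some finitely supported distribution has conditional risk at most $U_s+\varepsilon/2$ at $\eta=0$ and $\eta=1$, and so on all of $[0,1]$. Since $|U_s-U_{s'}|\le|s-s'|$ on $[0,1]$, it suffices to round $s$ to a finite $\varepsilon/2$-net. \qed

\subsection{Proof for Lemma~\ref{lem:linear}}
The function $t\mapsto U_{s(x,p)}(t)-L(f(x),t)$ has the form $c+vt$, with $v$ as in \eqref{eq:test}. Keep $c$ and $v$ fixed, and define for $u\in[0,1]$
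\[
F_r(u)=\max_{t\in I_r(u)}vt
=\max\{v,0\}\min\Big\{1,\frac{u}{1-r}\Big\}+\min\{v,0\}\max\Big\{0,\frac{u-r}{1-r}\Big\}.
\]
Lemma~\ref{lem:action}(a) and $H_x\le L(f(x),\cdot)$ give $c+F_\rho(p)\le\psi(\rho)$. The function $F_r$ is concave, and $\phi_{r,f}(x,p)$ is a supergradient at $u=p$. Since $\eta\in I_\rho(q)\subseteq I_r(q)$,
\[
c+v\eta\le c+F_r(q)\le c+F_r(p)+(q-p)\,\phi_{r,f}(x,p).
\]
While the upper endpoint of $I_r(p)$ is below $1$, its derivative in $r$ is $p/(1-r)^2\le\Lambda$. So it is $\Lambda$-Lipschitz in $r\in[0,\bar\rho]$, and by symmetry so is the lower endpoint. As $|v|\le2C$, we get $F_r(p)\le F_\rho(p)+B(r-\rho)$, which completes the proof. \qed

\subsection{Proof for Lemma~\ref{lem:forecast}}
Encode a noisy label by the bit $z=\one\{\tilde y=1\}$. For a distribution $\pi$ on the grid $\{0,1/n,\dots,1\}$, put
\[
e_{k,f}(\pi,x,z)=\sum_p\pi(p)(z-p)\phi_{r_k,f}(x,p)\in[-B,B],
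\qquad
\gamma=2\Lambda\Rad_n+B\sqrt{\frac{\log(2K)}{n}}+\frac{B}{2n}.
\]

\textit{Step 1: a sequential forecaster.} Let $n/2<m\le n$. Suppose that $x_1,\dots,x_m$ are known in advance, and that $\pi_t$ must be chosen after seeing $z_1,\dots,z_{t-1}$. Put $A_t(k,f)=\sum_{i\le t}e_{k,f}(\pi_i,x_i,z_i)$. We give a deterministic rule for which
\begin{equation}\label{eq:seq}
A_m(k,f)\le m\gamma\qquad\text{for all }k,\ f\text{ and }z_1,\dots,z_m.
\end{equation}
With $\beta=B^{-1}\sqrt{8\log(2K)/m}$, define
\[
V_t^k=\E_\sigma\sup_{f\in\cF}\Big\{A_t(k,f)+\Lambda\sum_{i=t+1}^m\sigma_i\Delta_f(x_i)\Big\},
\qquad
W_t=\frac1\beta\log\sum_{k=1}^Ke^{\beta V_t^k}.
\]
Given the past, write $V_t^k(\pi,z)$ and $W_t(\pi,z)$ for their values when $\pi_t=\pi$ and $z_t=z$. Both are convex and continuous in $\pi$. Let $\pi_t$ be the minimizer of $\max_zW_t(\pi,z)$ of least Euclidean norm, which is a measurable choice. We claim that
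\begin{equation}\label{eq:step}
\max_zW_t(\pi_t,z)\le W_{t-1}+\frac{\beta B^2}{8}+\frac{B}{2n}.
\end{equation}

Identify a grid point $p$ with its point mass, and let $Z$ be Bernoulli with mean $p$. Fix $k$ and $\sigma_{t+1},\dots,\sigma_m$. Write $a(f)=A_{t-1}(k,f)+\Lambda\sum_{i>t}\sigma_i\Delta_f(x_i)$ and $\phi_f=\phi_{r_k,f}(x_t,p)$. The map $u\mapsto\sup_f\{a(f)+u\phi_f\}$ is convex, and $Z-p$ is centered and lies in $[-1,1]$. Using \eqref{eq:lip} as in the usual proof of the contraction inequality,
\begin{align*}
\E_Z\sup_f\{a(f)+(Z-p)\phi_f\}
&\le\tfrac12\sup_{f,f'}\{a(f)+a(f')+\phi_f-\phi_{f'}\}\\
&\le\tfrac12\sup_{f,f'}\{a(f)+a(f')+\Lambda|\Delta_f(x_t)-\Delta_{f'}(x_t)|\}\\
&=\E_{\sigma_t}\sup_f\{a(f)+\Lambda\sigma_t\Delta_f(x_t)\}.
\end{align*}
Hence $\E V_t^k(p,Z)\le V_{t-1}^k$. Also $|V_t^k(p,1)-V_t^k(p,0)|\le B$ for all $k$, so the same bound holds for $W_t$. Jensen's inequality and Hoeffding's lemma give
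\[
\E W_t(p,Z)\le\frac1\beta\log\sum_k\E e^{\beta V_t^k(p,Z)}\le W_{t-1}+\frac{\beta B^2}{8}.
\]
Every $q\in[0,1]$ is within $1/(2n)$ of a grid point $p$. For that point, $qW_t(p,1)+(1-q)W_t(p,0)$ is at most the right side of \eqref{eq:step}. By von Neumann's minimax theorem for the finite matrix $(W_t(p,z))_{p,z}$, some $\pi$ makes $\sum_p\pi(p)W_t(p,z)$ at most that right side for both values of $z$. Convexity in $\pi$ now gives \eqref{eq:step}.

We have $A_m(k,f)\le W_m$ and $W_0\le\Lambda m\Rad_m+\beta^{-1}\log K$. Summing \eqref{eq:step} yields
\[
A_m(k,f)\le\Lambda m\Rad_m+B\sqrt{m\log(2K)/2}+mB/(2n).
\]
Jensen's inequality gives $m\Rad_m\le n\Rad_n$. Since $m>n/2$, this proves \eqref{eq:seq}.

\textit{Step 2: a leave-one-out bound.} Given a list $S$ of $m-1$ labeled observations and a query $x$, order these $m$ items uniformly at random. Run the rule of Step~1 until it reaches the query, and let $\pi^{(m)}(x;S)$ be the mean, over orderings, of the distribution chosen there. This does not use the label of the query, and it is symmetric in $S$. For any observations $o_i=(x_i,z_i)$, $i\le m$, linearity in $\pi$ gives
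\begin{equation}\label{eq:loo}
\frac1m\sum_{i=1}^me_{k,f}\big(\pi^{(m)}(x_i;(o_j)_{j\ne i}),x_i,z_i\big)\le\gamma,
\end{equation}
because the left side is the mean of $A_m(k,f)/m$ over all orderings of $o_1,\dots,o_m$.

\textit{Step 3: high probability.} Let $O_i=(X_i,Z_i)$, $i\le n$, be the sample, and put $N=\lceil n/2\rceil$. Define
\[
\hat\pi(\cdot\mid x)=\frac1N\sum_{n/2<m\le n}\pi^{(m)}(x;O_1,\dots,O_{m-1}).
\]
Fix $k$ and $f$, and let $\xi_m=e_{k,f}(\pi^{(m)}(X_m;O_1,\dots,O_{m-1}),X_m,Z_m)$. The quantity to be bounded is $N^{-1}\sum_m\E[\xi_m\mid O_1,\dots,O_{m-1}]$.

Let $\cG_m$ be generated by the multiset $\{O_1,\dots,O_m\}$ and by $O_{m+1},\dots,O_n$. Then $\cG_m\subseteq\cG_{m-1}$, and $\xi_m$ is $\cG_{m-1}$-measurable by symmetry. Exchangeability and \eqref{eq:loo} give $\E[\xi_m\mid\cG_m]\le\gamma$. Taking expectations proves the bound in expectation.

Each of the sums
\[
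\sum_m\big(\E[\xi_m\mid O_1,\dots,O_{m-1}]-\xi_m\big)
\qquad\text{and}\qquad
\sum_m\big(\xi_m-\E[\xi_m\mid\cG_m]\big)
\]
consists of $N$ martingale differences whose conditional ranges have length at most $2B$. The first runs in increasing order of $m$ and the second in decreasing order. By the Hoeffding--Azuma inequality, each exceeds $B\sqrt{2N\log(2/\delta)}$ with probability at most $\delta/2$. With probability at least $1-\delta$, the quantity to be bounded is therefore at most $\gamma+4B\sqrt{\log(2/\delta)/n}$. \qed

\subsection{Proof for Lemma~\ref{lem:rad}}
Fix $x_1,\dots,x_n$. Draw indices $j_1,\dots,j_n$ uniformly from $\{1,\dots,n\}$ and uniform signs $Y_1,\dots,Y_n$, all independently. Put $W=\sup_fn^{-1}\sum_iY_i\Delta_f(x_{j_i})$.

The samples $(x_{j_i},Y_i)_{i\le n}$ and $(x_{j_i},-Y_i)_{i\le n}$ are each i.i.d.\ from the same law, and $W$ is the supremum of the difference of their empirical risks. By Assumption~\ref{as:G}, $\PP(W\le2G_\delta(n))\ge1-2\delta\ge1/2$. Changing one pair $(j_i,Y_i)$ changes $W$ by at most $2C/n$, so the Efron--Stein inequality gives $\operatorname{Var}W\le C^2/n$. A mean is within one standard deviation of every median. Thus $\E W\le2G_\delta(n)+C/\sqrt n$.

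Let $\theta_j$ indicate that the index $j$ is drawn at least once. Apply Jensen's inequality first to the signs at all repeated occurrences of an index, and then to the $\theta_j$:
\[
\E W\ge\E\sup_f\frac1n\sum_j\theta_j\sigma_j\Delta_f(x_j)
\ge\big(1-(1-1/n)^n\big)\,\E\sup_f\frac1n\sum_j\sigma_j\Delta_f(x_j).
\]
Here the $\sigma_j$ are independent of the $\theta_j$. The factor on the right is at least $1-1/e>1/1.6$. \qed

\subsection{Proof for Theorem~\ref{thm:upper}}
Let $r_1,\dots,r_K$ list $T$ if $|T|\le n+1$, and list $\{j\bar\rho/n:0\le j\le n\}$ otherwise. Take $\hat\pi$ from Lemma~\ref{lem:forecast} and $\nu_s$ from Lemma~\ref{lem:action}(b) with $\varepsilon=C/(2n)$. Set
\[
\hat g_n(x)=\sum_p\hat\pi(p\mid x)\,\nu_{s(x,p)}.
\]
Given $\rho\in T$ and $D\in\cD(\rho)$, choose $k$ with $\rho\le r_k\le\rho+1/n$, and $f\in\cF$ with $\cE(f)\le C/(2n)$. Neither choice depends on the sample. Lemma~\ref{lem:interval} gives $\eta(x)\in I_\rho(\tilde\eta(x))$. Apply Lemma~\ref{lem:linear} with $q=\tilde\eta(x)$, and average over $p$ and $x$:
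\[
\cE(\hat g_n)\le\psi(\rho)+\frac{C+B}{n}
+\E_X\sum_p\hat\pi(p\mid X)(\tilde\eta(X)-p)\phi_{r_k,f}(X,p).
\]
By Lemmas~\ref{lem:forecast} and~\ref{lem:rad}, with probability at least $1-\delta$ and in expectation,
\[
\cE(\hat g_n)\le\psi(\rho)+\Lambda\left(6.4\,G_\delta(n)+10C\sqrt{\frac{\log(2K/\delta)}{n}}+\frac{3.2\,C}{\sqrt n}+\frac{4C}{n}\right).
\]
Since $7.2\le5\sqrt{\log8}\le5\sqrt{\log(2K/\delta)}$, the theorem follows. \qed

\subsection{Proof for Proposition~\ref{prop:01}}
It suffices to consider an instance with $H_x=H$, since it maximizes $J_x$. Here $-H''$ is an atom of mass $2$ at $1/2$, so \eqref{eq:tent} gives $\Gamma(\rho)=w_\rho/2$.

If $\eta_0$ and $\eta_1$ are on the same side of $1/2$, then $J_x=0$, and these cases of \eqref{eq:two} amount to $\psi\ge0$. Otherwise, by symmetry, write $\eta_0=(1-m_0)/2$ and $\eta_1=(1+m_1)/2$ with $m_0,m_1\ge0$. Then $J_x=\min\{\lambda m_0,(1-\lambda)m_1\}$. A common $p$ exists exactly when $(1-r_1)\eta_1\le(1-r_0)\eta_0+r_0$, that is, when
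\[
(1-r_0)m_0+(1-r_1)m_1\le r_0+r_1.
\]
For $r_0,r_1\le1/3$ this already forces $m_0,m_1\le1$. Maximizing $J_x$ under this constraint turns \eqref{eq:two} into
\[
\big(\lambda\psi(r_0)+(1-\lambda)\psi(r_1)\big)\Big(\frac{1-r_0}{\lambda}+\frac{1-r_1}{1-\lambda}\Big)\ge r_0+r_1.
\]
The infimum of the left side over $\lambda\in(0,1)$ is $\big(\sqrt{(1-r_0)\psi(r_0)}+\sqrt{(1-r_1)\psi(r_1)}\big)^2$. \qed

\subsection{Proof for Proposition~\ref{prop:surrogate}}
It suffices to consider an instance $x$ at which $\cF$ takes all values in $[-M,M]$. For the hinge and squared losses, an optimal prediction lies in $[-1,1]$, so $H_x=H$. The two Bayes risks are $2\min\{\eta,1-\eta\}$ and $4\eta(1-\eta)$, and \eqref{eq:tent} gives $w_\rho$ and $w_\rho^2$.

For the logistic loss, $H$ is the binary entropy. For $\eta_0<\eta_1$, its Jensen gap is the mutual information across a channel that copies an input bit with probability $\eta_1-\eta_0$ and otherwise outputs an independent bit. It is therefore at most $w_\rho\log2$.

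Put $q=1/(1+e^M)$. The function $H_x$ equals $H$ on $[q,1-q]$ and follows the tangent lines of $H$ outside this interval. Thus $H_x'$ is Lipschitz with constant $1/(q(1-q))=4\cosh^2(M/2)$. Using $H\le H_x$ and \eqref{eq:tent} gives the quadratic bound. The choice $\eta_0=q$, $\eta_1=q+w_\rho$ and $\lambda=1/2$ attains it asymptotically as $\rho\to0$. \qed

\subsection{Proof for Proposition~\ref{prop:erm}}
(a) We have $\Gamma(\rho)\le\Gamma_\ell(\rho)=w_\rho^2$. Take $\eta_0=(1-w_\rho)/2$, $\eta_1=(1+w_\rho)/2$ and $\lambda=1/2$. At $x=w_\rho$ we have $H_x(\eta_i)=H(\eta_i)$, so $\Gamma(\rho)=w_\rho^2$. At $x=1$, an estimator with values in $\cF$ predicts $\pm1$. There $L(\pm1,1/2)=2$ and $H_x(\eta_i)=2(1-w_\rho)$, so the first inequality in \eqref{eq:lecam} gives $\psi_n(\rho)\ge2w_\rho$.

(b) Proposition~\ref{prop:surrogate} gives $\Gamma(\rho)$. Let $X$ be uniform on $\{\rho/2,1\}$ and let $Y=1$. Flip the label with probability $\rho$ at $x=1$, and nowhere else. The coefficient $\theta=2/\rho$ has clean risk zero. On $[1,2/\rho]$, the noisy risk is $\frac12\big(\rho(1+\theta)+1-\rho\theta/2\big)$, which is strictly increasing. By the uniform law of large numbers, the coefficient of $\tilde f_n$ has upper limit at most $1$ almost surely. The clean risk of $\theta$ is at least $\frac12(1-\rho\theta/2)$, so $\liminf_n\cE(\tilde f_n)\ge1/2-\rho/4\ge3/8$. \qed

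\subsection{Proof for Proposition~\ref{prop:second}}
Put $\tau=\sqrt{\log d/(2n)}\le1/2$ and $\mu=(\rho+\tau)/(1-\rho)\le1$. Under $D_j$, let $X$ be uniform and $\eta(x)=(1+\mu x_j)/2$. Flip a label with probability $\rho$ if it equals $x_j$, and never otherwise. Then $D_j\in\cD(\rho)$ and $\tilde\eta(x)=(1+\tau x_j)/2$.

Let $\bar g(x)\in[-1,1]$ be the mean predicted sign of $\hat g_n$ at $x$, and put $b_j=\E_X[\bar g(X)X_j]$. Under $D_j$ the excess risk is at least $\mu(1-b_j)/2$, and Bessel's inequality gives $\sum_jb_j^2\le1$. Let $Q$ be the law of a sample with uniform instances and independent uniform labels. The likelihood ratio $Z_j$ of the noisy sample under $D_j$ with respect to $Q$ satisfies $\E_QZ_j^2=(1+\tau^2)^n\le\sqrt d$. By the Cauchy--Schwarz inequality,
\[
\frac1d\sum_j\E_{D_j}b_j=\frac1d\,\E_Q\sum_jZ_jb_j\le\frac1d\Big(\sum_j\E_QZ_j^2\Big)^{1/2}\le d^{-1/4}.
\]
We have $d^{-1/4}\le n^{-1/2}\le1/2$ and $\Gamma(\rho)=\rho/(2(1-\rho))\le1/6$. Therefore
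\[
\psi_n(\rho)\ge\frac{\rho+\tau}{2(1-\rho)}\,(1-d^{-1/4})
\ge\Gamma(\rho)+\frac\tau4-\frac{1}{6\sqrt n}
\ge\Gamma(\rho)+\frac1{14}\sqrt{\frac{\log d}{n}},
\]
where the last step uses $d\ge16$. \qed

\end{document}
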